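# An elementary proof of the existence theorem for bilevel invex equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Chen, Wan and Zou states that bilevel invex equilibrium problems in $R^n$ have nonempty, compact and invex solution sets, under continuity, homogeneity, suboddness, pseudomonotonicity, invexity and coercivity assumptions, when the kernel $\eta$ is affine in its first argument. Their argument calls on the Fan-KKM theorem at each of the two levels. We prove the theorem under the same hypotheses using only compactness and minimization of continuous functions. The main observation is that, for their kernels, a continuous invex function on a closed invex set is convex on every convex subset. It follows that the solution sets of both levels are convex, which also supplies a step left unproved in the original argument. Two applications are included.

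**Keywords** Bilevel invex equilibrium problem · Preinvex function · Minty lemma · Existence · Elementary proof

## 1 Introduction

Equilibrium problems in the sense of Blum and Oettli [3] give a common language for optimization and variational inequalities. Noor [14] studied an invex version, in which the direction $y-x$ is replaced by a kernel $\eta(y,x)$, and Guu and Li [10] treated vector-valued problems of this kind on nonconvex sets. Moudafi [13] considered bilevel problems, where one equilibrium problem is posed over the solution set of another. Chen, Wan and Zou [4] combined the two models. Their existence theorem [4, Theorem 2.1] is the subject of this note.

Let $\mathcal K\subseteq R^n$ be closed and convex, let $\emptyset\ne K\subseteq\mathcal K$, and let $\eta:\mathcal K\times\mathcal K\to R^n$ and $\Phi,\Psi:\mathcal K\times R^n\to R$ be given. The letter $\Theta$ stands for either $\Phi$ or $\Psi$, and co denotes the convex hull. Put
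$$\Theta_y(x)=\Theta(y,-\eta(y,x)),$$
and, for $C\subseteq K$,
$$HS(\Theta,C)=\{x\in C:\Theta(x,\eta(y,x))\ge0\ \ \forall y\in C\},$$
$$M(\Theta,C)=\{x\in C:\Theta_y(x)\le0\ \ \forall y\in C\}.$$
The bilevel problem of *Hartman-Stampacchia type* (HSBEP) asks for a point of
$$\aleph_{HS}=HS(\Phi,S_{HS}),\qquad\text{where }S_{HS}=HS(\Psi,K).$$
The problem of *Minty type* (MBEP) asks for a point of
$$\aleph_M=M(\Phi,S_M),\qquad\text{where }S_M=M(\Psi,K).$$

The only proof of the theorem known to us is the one in [4]. It treats the lower level with three auxiliary set-valued mappings and the Fan-KKM theorem [7], which is equivalent to Brouwer's fixed point theorem. The upper level is then said to be similar, although an additional argument is needed there (Remark 2.1). Our proof uses no set-valued mappings and no KKM, fixed point or separation theorem. We show that the lower level solution set is convex. One minimization of a maximum of convex functions then gives a solution of the bilevel problem.

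Several ingredients come from earlier work. Lemma 2.1 is Minty's argument [12], in the invex form used in [4,10]. Lemma 2.3 is an instance of the convex KKM principle, whose elementary nature is known from Klee [11], Granas and Lassonde [8,9] and Ben-El-Mechaiekh [2]. We keep the induction found in [2], but replace separation by minimizing a maximum, as Rademacher and Schoenberg [15] did for Helly's theorem. For a version without convex values, proved by a fixed point theorem, see [6, Proposition 3.1]. What makes the convex method available here is Lemma 2.2, for which we know no reference. Its proof uses the standard quadratic penalty of proximal analysis [5].

We use the following terminology from [4].

**Definition 1.1** A set $C\subseteq\mathcal K$ is *invex* if $x+t\eta(y,x)\in C$ for all $x,y\in C$ and $t\in[0,1]$. A real function $f$ on such a set is *invex* (elsewhere often called *preinvex*) if
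$$f(x+t\eta(y,x))\le(1-t)f(x)+tf(y),\qquad\forall x,y\in C,\ t\in(0,1).$$

**Definition 1.2** The bifunction $\Theta$ is

(a) *$\eta$-pseudomonotone* on $\mathcal K$ if $\Theta(x,\eta(y,x))\ge0$ implies $\Theta_y(x)\le0$, for all $x,y\in\mathcal K$;

(b) *generalized subodd* on $\mathcal K$ if $\sum_{j=1}^m\Theta(x,d_j)\ge0$ whenever $x\in\mathcal K$ and $\sum_{j=1}^m d_j=0$;

(c) *$\eta$-hemicontinuous* on the invex set $K$ if $t\mapsto\Theta(x+t\eta(y,x),-\eta(y,x))$ is continuous at $0^+$, for all $x,y\in K$.

## 2 Main results

The following hypotheses of [4, Theorem 2.1] are in force throughout this section. The set $K$ is closed and invex,
$$\eta(x,x)=0\quad(x\in\mathcal K),\qquad \eta(x+t\eta(y,x),x)=t\eta(y,x)\quad(x,y\in K,\ 0<t<1),\tag{2.1}$$
and

(i) $\eta$ is affine in its first argument and continuous in its second;

(ii) $\Phi$ and $\Psi$ are positively homogeneous and continuous in their second argument, $\eta$-pseudomonotone and generalized subodd on $\mathcal K$, and $\eta$-hemicontinuous on $K$;

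(iii) $\Phi_y$ and $\Psi_y$ are invex on $K$ for every $y\in K$.

By (i) and (ii), every $\Theta_y$ is continuous.

The value $+\infty$ is nominally allowed in [4], but it cannot occur. Indeed, pseudomonotonicity with $y=x$ forces $\Theta(x,0)\le0$, and continuity and homogeneity then make $\Theta(x,\cdot)$ finite.

**Lemma 2.1** *If $C\subseteq K$ is closed and invex, then $HS(\Theta,C)=M(\Theta,C)$, and this set is closed and invex.*

*Proof* The set $M(\Theta,C)$ is cut out of $C$ by the inequalities $\Theta_y\le0$ with $\Theta_y$ continuous and invex, so it is closed and invex. It contains $HS(\Theta,C)$ by pseudomonotonicity.

Conversely, let $x\in M(\Theta,C)$, $y\in C$ and $d=\eta(y,x)$. For $0<t<1$ we have $x+td\in C$, so (2.1) and homogeneity give
$$0\ge\Theta_{x+td}(x)=t\,\Theta(x+td,-d).$$
Hemicontinuity yields $\Theta(x,-d)\le0$, and suboddness yields $\Theta(x,d)\ge0$. □

**Lemma 2.2** *A continuous invex function $f:K\to R$ is convex on every convex subset of $K$.*

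*Proof* Since $\eta(\cdot,x)$ is affine and vanishes at $x$, we can write $\eta(y,x)=A(x)(y-x)$, with $A(x)$ linear on the span of $\mathcal K-\mathcal K$. The map $A$ is continuous, because $A(x)(p-q)=\eta(p,x)-\eta(q,x)$ for all $p,q\in\mathcal K$.

Let $a$, $b$ and $c=\lambda a+(1-\lambda)b$ lie in $K$, where $0\le\lambda\le1$. For $k=1,2,\dots$, let $x_k$ minimize $f(x)+k\|x-c\|^2$ on the compact set $B=\{x\in K:\|x-c\|\le1\}$. Then
$$k\|x_k-c\|^2\le f(c)-f(x_k).$$
As $f$ is bounded on $B$, this gives $x_k\to c$. As $f$ is continuous, it then gives $k\|x_k-c\|^2\to0$.

Take $k$ so large that $\|x_k-c\|<1$. For $y\in K$ and $d=\eta(y,x_k)$, the point $x_k+td$ lies in $B$ for small $t>0$. By minimality and invexity,
$$0\le t\big(f(y)-f(x_k)\big)+2kt\langle x_k-c,d\rangle+kt^2\|d\|^2 .$$
Dividing by $t$ and letting $t\to0^+$, we get
$$f(x_k)\le f(y)+2k\langle x_k-c,A(x_k)(y-x_k)\rangle .$$
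Average the cases $y=a$ and $y=b$ with weights $\lambda$ and $1-\lambda$. The Cauchy-Schwarz inequality gives
$$f(x_k)\le\lambda f(a)+(1-\lambda)f(b)+2\|A(x_k)\|\,k\|x_k-c\|^2 .$$
Letting $k\to\infty$, we obtain $f(c)\le\lambda f(a)+(1-\lambda)f(b)$. □

**Lemma 2.3** *If $C\subseteq K$ is nonempty, compact and convex, then so is $M(\Theta,C)$.*

*Proof* By Lemma 2.2, each $\Theta_y$ with $y\in C$ is convex on $C$. Hence the sets $\{x\in C:\Theta_y(x)\le0\}$, whose intersection is $M(\Theta,C)$, are compact and convex. By the finite intersection property, it suffices to show that $h_Y=\max_{y\in Y}\Theta_y$ has a nonpositive minimum on $\operatorname{co}Y$ for every nonempty finite $Y\subseteq C$.

First we note that
$$\min_{y\in Y}\Theta_y(x)\le0,\qquad\forall x\in\operatorname{co}Y.\tag{2.2}$$
Indeed, write $x=\sum_jt_jy_j$ with $y_j\in Y$, $t_j>0$ and $\sum_jt_j=1$. Then $\sum_jt_j\eta(y_j,x)=\eta(x,x)=0$, so generalized suboddness and homogeneity give $\sum_jt_j\Theta(x,\eta(y_j,x))\ge0$. Some term is nonnegative, and pseudomonotonicity gives (2.2).

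Now let $Y$ be a counterexample with the fewest points, and let $h_Y$ attain its minimum $\mu>0$ on $\operatorname{co}Y$ at $x$. By (2.2), $\Theta_u(x)\le0$ for some $u\in Y$. The set $Y'=Y\setminus\{u\}$ is nonempty because $\mu>0$. By the choice of $Y$, some $w\in\operatorname{co}Y'$ has $h_{Y'}(w)\le0$. For small $t>0$, convexity gives
$$h_Y\big((1-t)x+tw\big)\le\max\{(1-t)\mu,\ t\,\Theta_u(w)\}<\mu ,$$
a contradiction. □

The next result is [4, Theorem 2.1], with convexity added to the conclusion.

**Theorem 2.1** *Let $K$ be nonempty, closed and invex, and let (2.1) and (i)–(iii) hold. Suppose also that*

(iv) *there is a nonempty compact convex set $\Omega\subseteq K$ such that every $x\in\mathcal K\setminus\Omega$ satisfies $\Psi_z(x)>0$ for some $z\in\Omega$;*

(v) *there is a nonempty compact convex set $\Xi\subseteq S_{HS}$ such that every $x\in S_{HS}\setminus\Xi$ satisfies $\Phi_y(x)>0$ for some $y\in\Xi$.*

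*Then $S_{HS}=S_M$ and $\aleph_{HS}=\aleph_M$, and both sets are nonempty, compact, invex and convex.*

*Proof* By Lemma 2.1, $S:=S_{HS}=S_M$ is closed and invex. It is nonempty by (v). By (iv) it lies in $\Omega$, so
$$S=\{x\in\Omega:\Psi_z(x)\le0\ \ \forall z\in K\}.$$
Thus $S$ is compact, and Lemma 2.2 shows that it is convex. Apply Lemmas 2.1 and 2.3 with $\Theta=\Phi$ and $C=S$. The first shows that $\aleph_{HS}=\aleph_M$ is invex. The second shows that it is nonempty, compact and convex. □

*Remark 2.1* At the lower level, the KKM argument of [4] produces a point of $\operatorname{co}(\Omega\cup Y)$, where $Y\subseteq K$ is finite. Condition (iv) applies on the whole convex set $\mathcal K$, so it forces this point into $\Omega$. At the upper level, the same argument produces a point of $\operatorname{co}(\Xi\cup Y)$ with $Y\subseteq S_{HS}$. But (v) applies only to points of $S_{HS}$, and [4] shows this set to be invex, not convex. Lemma 2.2, our only step without a counterpart in [4], closes this gap.

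The following example shows that the hypotheses do not force $K$ to be convex. In particular, a compact invex set need not be convex, even for the kernels considered here.

*Example 2.1* Let $K=\{x\in R^2:0\le x_1\le1,\ 0\le x_2\le e^{x_1}\}$, $\mathcal K=\operatorname{co}K$ and $\eta(y,x)=(y_1-x_1)(1,x_2)$. Then (2.1) and (i) hold. For $x,y\in K$, $t\in[0,1]$ and $s=t(y_1-x_1)$, we have
$$x+t\eta(y,x)=(x_1+s,(1+s)x_2)\in K,$$
because $0\le1+s\le e^s$. So $K$ is invex, although it is not convex. Take $\Phi(x,d)=\Psi(x,d)=d_1$. Then $\Theta_y(x)=x_1-y_1$, and (ii)–(v) hold with $\Omega=\Xi=\{0\}\times[0,1]$.

The proof of Theorem 2.1 used (v) only to know that $S_{HS}\ne\emptyset$. This leads to a supplement. For convex $K$ it is again elementary. For nonconvex $K$ we borrow the lower level argument of [4], and this is our only appeal to Fan's theorem [7]. We use it in the following form: if $L\subseteq R^n$ is nonempty, compact and convex, and closed sets $T(z)\subseteq L$, $z\in L$, satisfy $\operatorname{co}Z\subseteq\bigcup_{z\in Z}T(z)$ for every finite $Z\subseteq L$, then they have a common point.

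**Corollary 2.1** *Theorem 2.1 remains true without condition (v).*

*Proof* We must show that $S_M\neq\emptyset$. Let $Y\subseteq K$ be finite, and consider the compact convex set $L=\operatorname{co}(\Omega\cup Y)\subseteq\mathcal K$. Some $x\in L$ satisfies $\Psi_z(x)\le0$ for all $z\in L$. If $K$ is convex, this is Lemma 2.3. Otherwise it is Fan's theorem for $T(z)=\{x\in L:\Psi_z(x)\le0\}$, since the proof of (2.2) works for all finite subsets of $\mathcal K$.

By (iv), $x\in\Omega$. Hence the compact sets $\{x\in\Omega:\Psi_z(x)\le0\}$, $z\in K$, have the finite intersection property, and their intersection $S_M$ is nonempty. □

## 3 Applications

We finish with the two problems considered in [4, Sect. 3].

**(I) Bilevel variational inequalities.** Let $C\subseteq R^n$ be nonempty, closed and convex, let $F,G:C\to R^n$, and put
$$Sol(G,C)=\{x\in C:\langle G(x),y-x\rangle\ge0\ \ \forall y\in C\}.$$
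The problem studied by Anh, Kim and Muu [1] is to find a point of $Sol(F,Sol(G,C))$. Recall that $G$ is *pseudomonotone* if $\langle G(x),y-x\rangle\ge0$ implies $\langle G(y),y-x\rangle\ge0$ for all $x,y\in C$. We recover [4, Theorem 3.1] without its upper level coercivity assumption and without a KKM theorem.

**Theorem 3.1** *Let $F$ and $G$ be continuous and pseudomonotone on $C$. Suppose there is a nonempty compact convex set $\Delta\subseteq C$ such that every $x\in C\setminus\Delta$ satisfies $\langle G(z),x-z\rangle>0$ for some $z\in\Delta$. Then $Sol(F,Sol(G,C))$ is nonempty, compact and convex.*

*Proof* Take $K=\mathcal K=C$, $\Omega=\Delta$, $\eta(y,x)=y-x$, $\Phi(x,d)=\langle F(x),d\rangle$ and $\Psi(x,d)=\langle G(x),d\rangle$. Both bifunctions are continuous, $\eta$-pseudomonotone and linear in $d$, and every $\Theta_y$ is affine. So (2.1) and (i)–(iv) hold, and the convex case of Corollary 2.1 applies. □

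**(II) Minimization under a variational inequality constraint.** For $g:\mathcal K\to R^n$, put
$$S_g=\{x\in K:\langle g(x),\eta(y,x)\rangle\ge0\ \ \forall y\in K\}.$$

**Theorem 3.2** *Let $K$ be nonempty, closed and invex, let $\eta$ satisfy (2.1) and (i), and let $\Psi(x,d)=\langle g(x),d\rangle$ satisfy (ii)–(iv). If $f:K\to R$ is continuous and invex, then the minimizers of $f$ on $S_g$ form a nonempty compact convex set.*

*Proof* Corollary 2.1 with $\Phi=0$ shows that $S_g$ is nonempty, compact and convex. By Lemma 2.2, the continuous function $f$ is convex on $S_g$. □
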